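# Sharp error bounds for smooth gap functions of vector inverse variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly monotone scalar variational inequality with smooth Lipschitz data, the D-gap function is differentiable, is stationary only at the solution, and gives a square-root error bound. We determine how much of this survives for vector inverse mixed variational inequalities whose criteria need not have a common solution. The data are single-valued, Lipschitz and strongly monotone, the constraint set is fixed, closed and convex, and the mapping $p$ has a locally Lipschitz derivative. For each $\beta\in(0,1]$ we construct a $C^{1,\beta}$ gap function without spurious stationary points and with a global error bound of exponent $1/(2+2\beta)$. No larger exponent is possible in general, even for two criteria in $\mathbb R^4$. For one problem with three criteria in $\mathbb R^5$, every $C^1$ gap function with a square-root error bound has spurious stationary points. For polyhedral constraints and piecewise linear convex terms, we recover the exponent $1/2$ together with the Polyak–Łojasiewicz inequality. For moving constraints with a common convex term and a Lipschitz projection condition, we obtain both in a normal-map variable.

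## 1. Introduction

Gap functions turn a variational inequality into a minimization problem. The conversion is most useful when the function is smooth, when its stationary points are solutions, and when its value bounds the distance to the solution set. Starting from the regularized gap function of Fukushima [6], Peng [13] and Yamashita, Taji and Fukushima [19] obtained all three properties for strongly monotone scalar problems with smooth Lipschitz data. Their function, the D-gap function, is minimized without constraints. Its Łojasiewicz exponent is studied in [12].

Vector variational inequalities go back to Giannessi [7]. Charitha and Dutta [5] defined regularized gap and D-gap functions for them, and Sun and Chai [17] treated mixed problems. Tanabe, Fukuda and Yamashita [18] studied the same list of properties in multiobjective optimization. These functions give error bounds, but in general they are only directionally differentiable.

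Aussel, Gupta and Mehra [2] developed error bounds for inverse quasi-variational inequalities. Chang et al. [4] and the article [1], from which the present work starts, consider vector versions. The article [1] asks for a smooth reformulation with a global error bound. Its estimates assume that all criteria have a common solution, and under its other hypotheses this reduces the solution set to one point.

We drop that assumption and ask whether the three properties can coexist. We admit *every* function as a candidate, regardless of how it is defined. For Lipschitz strongly monotone data, a fixed constraint set and smooth $p$, the answer is as follows.

| Constraints and convex terms | Best error-bound exponent of a $C^{1,1}$ gap function without spurious stationary points |
|---|---|
| polyhedral, piecewise linear | $1/2$ (Theorem 4.3) |
| general convex | $1/4$ (Theorems 3.2 and 5.3) |

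Moreover, in general no $C^1$ function has all three properties of the scalar D-gap function (Theorem 5.3). The obstruction is topological: a solution set can nearly close a loop of radius $R$, leaving an opening of order $R^2$. Corollary 4.4 treats moving constraints in a different variable.

To our knowledge these results are new. We use the regularization of Lasry and Lions [10], nearly active constraints in the spirit of Zoutendijk [20], Robinson's normal map [15], and a standard deformation argument [3]. Our gap functions are explicit, but they involve auxiliary problems that need not be convex. We make no claim about the cost of evaluating them.

## 2. Preliminaries

Let $A_1,\dots,A_m,p:\mathbb R^n\to\mathbb R^n$, let $\zeta_i:\mathbb R^n\to\mathbb R$ be convex, and let $\Omega(x)$ be nonempty, closed and convex. We seek $x$ with $p(x)\in\Omega(x)$ and
$$\big(\langle A_i(x),y-p(x)\rangle+\zeta_i(y)-\zeta_i(p(x))\big)_{i=1}^m\notin-\operatorname{int}\mathbb R^m_+\qquad\forall y\in\Omega(x).\tag{1}$$
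Write $S$ for the solution set and $d(x)$ for the distance to $S$. Throughout we assume:

**(H)** Each $A_i$ is $\sigma$-Lipschitz, $p$ is $\ell$-Lipschitz, and for some $\mu_0>0$,
$$\langle A_i(x)-A_i(x'),p(x)-p(x')\rangle\ge\mu_0\|x-x'\|^2 .$$

The letters $c,C$ denote positive constants that do not depend on the point considered.

**Special cases.**

(i) In [1], $A_i(x)=P_i(u)+Q_i(v)$ with $u\in\mathcal F(x)$ and $v\in\mathcal T(x)$. The Lipschitz estimate is applied there to arbitrary selections, which makes this expression single-valued. We consider only single-valued $A_i$.

(ii) If $p$ is the identity and $\Omega\equiv K$, then (1) is the problem of [17]. If also $A_i=\nabla f_i$, then $S$ is the weak Pareto set of $(f_i+\zeta_i)_i$ on $K$.

(iii) A moving set $\Omega(x)=k(x)+K$ with $\zeta_i=0$ reduces to the fixed set $K$, provided that $p-k$ satisfies the hypotheses placed on $p$.

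**Definition 2.1.** A function $G\ge0$ is a *gap function* if its zero set is $S$. A point $x\notin S$ is a *spurious stationary point* if $\nabla G(x)=0$. For locally Lipschitz $G$, this means that $0$ lies in the Clarke subdifferential $\partial G(x)$. An inequality $d\le CG^\theta$ is an *error bound of exponent* $\theta$. The *Polyak–Łojasiewicz (PL) inequality* is $\|\nabla G\|^2\ge cG$. The class $C^{1,\beta}$ consists of functions with locally $\beta$-Hölder gradient.

Let $\Sigma$ be the unit simplex of $\mathbb R^m$, and write $A_\lambda=\sum\lambda_iA_i$, and similarly for other families. By convex separation (compare [11]), $x\in S$ if and only if
$$-A_\lambda(x)\in\partial\zeta_\lambda(p(x))+N_{\Omega(x)}(p(x))\quad\text{for some }\lambda\in\Sigma.\tag{2}$$
All weights are needed. For $A_1(x)=x-1$ and $A_2(x)=x+1$ on $\mathbb R$, we have $S=[-1,1]$, whereas the minimum of the two scalar residuals, used in [1], vanishes only at $\pm1$.

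**Lemma 2.2.** *The mapping $p$ is a bi-Lipschitz homeomorphism of $\mathbb R^n$. If $\Omega\equiv K$, there are $\mu$-strongly monotone $L$-Lipschitz mappings $B_i$ and convex $M$-Lipschitz functions $\varphi_i$ with the following properties. For each $\lambda\in\Sigma$, the inclusion*
$$0\in B_\lambda(y)+\partial\varphi_\lambda(y)\tag{3}$$
*has a unique solution $y_\lambda$, which is continuous in $\lambda$, and $p(S)=\{y_\lambda:\lambda\in\Sigma\}$. If $K$ is polyhedral and the $\zeta_i$ are piecewise linear, the $\varphi_i$ can be taken piecewise linear.*

*Proof.* By (H), $\|p(x)-p(x')\|\ge(\mu_0/\sigma)\|x-x'\|$. The image of $p$ is therefore closed, and it is open by invariance of domain.

The mappings $B_i=A_i\circ p^{-1}$ are Lipschitz and strongly monotone. Hence $-B_\lambda(y)\in\partial\zeta_\lambda(y)+N_K(y)$ has a unique solution $y_\lambda$. For fixed $y_0\in K$,
$$\mu\|y_\lambda-y_0\|^2\le\langle B_\lambda(y_0),y_0-y_\lambda\rangle+\zeta_\lambda(y_0)-\zeta_\lambda(y_\lambda)\le C\|y_\lambda-y_0\|.$$
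So all $y_\lambda$ lie in one open ball, and the normal vectors in these inclusions are uniformly bounded.

Replace $\zeta_i$ by a Lipschitz convex function that agrees with it on this ball, and add a large multiple of $d(\cdot,K)$. The resulting $\varphi_i$ satisfy (3) at $y_\lambda$, and (3) has no other solution.

For $K=\{y:\langle n_j,y\rangle\le\beta_j\ \forall j\}$ and piecewise linear $\zeta_i$, add instead a large multiple of $\max\{0,\max_j(\langle n_j,y\rangle-\beta_j)\}$. This works because each normal vector is a nonnegative combination of linearly independent active $n_j$, so its coefficients are bounded.

Finally, strong monotonicity gives $\|y_\lambda-y_\nu\|\le C\|\lambda-\nu\|$. ∎

We call (3) the *reduced problem*. When working with it we write $x$ for $y$ and $S$ for $p(S)$. Strong monotonicity gives
$$d(x)\le\|v\|/\mu\qquad\text{for every }v\in B_\lambda(x)+\partial\varphi_\lambda(x).\tag{4}$$
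If $Dp$ is locally Lipschitz, then composition with $p$ preserves the class $C^{1,\beta}$ and changes distances and gradient norms by bounded factors. It is therefore enough to construct gap functions for the reduced problem.

Write $D^+h(y;e)=\limsup_{\tau\downarrow0}(h(y+\tau e)-h(y))/\tau$. The next lemma says that Lasry–Lions regularization preserves a descent direction that works on a whole ball.

**Lemma 2.3.** *Let $h:\mathbb R^n\to[0,\infty)$ be 1-Lipschitz and let $0<\varepsilon\le1/2$. Suppose that for each $x$ with $h(x)>0$ there are a unit vector $e$ and $s(x)>0$ such that*
$$D^+h(y;e)\le-s(x)\qquad\text{whenever }\|y-x\|<\varepsilon h(x).\tag{5}$$
*Put $a=6/\varepsilon$ and*
$$f(z)=\min_y\{h(y)^2+a\|z-y\|^2\},\qquad G(x)=\max_z\{f(z)-2a\|x-z\|^2\}.$$
*Then $\nabla G$ exists and is globally Lipschitz, $h^2/2\le G\le2h^2$, and $\|\nabla G(x)\|\ge s(x)h(x)$ where $h(x)>0$.*

*Proof.* The function $k(z)=2a\|z\|^2-f(z)$ is strongly convex, and $G(x)=k^*(4ax)-2a\|x\|^2$. So $\nabla G$ is Lipschitz.

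From $h(y)^2\ge h(z)^2-2h(z)\|z-y\|$ we get $(1-1/a)h^2\le f\le h^2$. We also see that minimizers satisfy $\|y-z\|\le2h(z)/a$. With $\varrho=\|x-z\|$,
$$f(z)-2a\varrho^2\le h(x)^2+2h(x)\varrho-a\varrho^2 .$$
Hence $(1-1/a)h^2\le G\le(1+1/a)h^2$, and maximizers satisfy $\varrho\le\tfrac52h(x)/a$.

Let $h(x)>0$ and let $\tau>0$ be small. Let $z+\tau e$ be a maximizer for $G(x+\tau e)$, and let $y$ be a minimizer for $f(z)$. The bounds above place $y$ and $y+\tau e$ in the ball of (5), where $h\ge h(x)/2$. Therefore
$$G(x+\tau e)\le h(y+\tau e)^2+a\|z-y\|^2-2a\|x-z\|^2\le G(x)-\big(h(y)^2-h(y+\tau e)^2\big).$$
By (5), the last bracket is at least $\tau s(x)h(x)$. ∎

## 3. The smoothed regularized gap function

For the reduced problem, with $M>0$, put
$$q_i(x,e)=-\langle B_i(x),e\rangle+\varphi_i(x)-\varphi_i(x+e),$$
$$Q(x,e)=\min_iq_i(x,e)-\tfrac\mu2\|e\|^2,\qquad g(x)=\max_eQ(x,e).$$
This is the regularized gap function of [5, 17, 18], with the constraint replaced by an exact penalty. Define
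$$\Lambda(\gamma)=2M+L\sqrt{2\gamma/\mu},\qquad\Psi(\gamma)=\int_0^\gamma\frac{dt}{\Lambda(t)},\qquad h=\Psi\circ g .$$
Since $\Lambda(t)\ge\sqrt{t/\gamma}\,\Lambda(\gamma)$ for $t\le\gamma$,
$$\gamma/\Lambda(\gamma)\le\Psi(\gamma)\le2\gamma/\Lambda(\gamma).\tag{6}$$

**Lemma 3.1.** *The function $g$ vanishes on $S$, and $g\ge\frac\mu2d^2$. The function $h$ is 1-Lipschitz and satisfies (5) with*
$$\varepsilon=\frac{\mu^2}{768L^2},\qquad s(x)=\frac{\sqrt{\mu g(x)}}{4\Lambda(g(x))}.$$

*Proof.* By the minimax theorem,
$$g(x)=\min_\lambda\max_e\{q_\lambda(x,e)-\tfrac\mu2\|e\|^2\}.$$
We have $q_\lambda(y_\lambda,\cdot)\le0$ and $q_\lambda(x,y_\lambda-x)\ge\mu\|x-y_\lambda\|^2$. These give the first two assertions.

Let $e(x)$ be the maximizer of the strongly concave function $Q(x,\cdot)$. Then
$$g(x)-Q(x,e)\ge\tfrac\mu2\|e-e(x)\|^2.\tag{7}$$
In particular, $\|e(x)\|^2\le2g(x)/\mu$. Also,
$$|Q(x,e)-Q(y,e)|\le(2M+L\|e\|)\|x-y\|.\tag{8}$$
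Thus $g(x)-g(y)\le\Lambda(g(x))\|x-y\|$. It follows that $g$ is locally Lipschitz, with pointwise Lipschitz constant at most $\Lambda(g)$. Hence $h$ is 1-Lipschitz.

Fix $x\notin S$, and put $\gamma=g(x)$, $e=e(x)\ne0$ and $\eta=3\varepsilon$. By (6),
$$\Psi((1+\eta)\gamma)\ge\Psi(\gamma)+\frac{\eta\gamma}{\sqrt2\,\Lambda(\gamma)}\ge(1+\varepsilon)\Psi(\gamma).$$
Together with (6)–(8), this shows that on the ball $\|y-x\|<\varepsilon h(x)$,
$$g(y)\le(1+\eta)\gamma,\qquad Q(y,e)\ge(1-\eta)\gamma,\qquad\|e(y)-e\|^2\le4\eta\gamma/\mu.\tag{9}$$

Let $y$ and $y'=y+\tau e$ lie in this ball, with $0<\tau\le1$, and put $e'=e(y')$. We test $g(y)$ with $e'+\tau e$. By strong monotonicity and the concavity of $q_i(y,\cdot)$,
$$\begin{aligned}q_i(y,e'+\tau e)-q_i(y',e')&=\langle B_i(y')-B_i(y),e'\rangle+q_i(y,\tau e)\\&\ge\tau\big[\tfrac32\mu\|e\|^2-L\|e\|\|e'-e\|+Q(y,e)\big].\end{aligned}$$
The quadratic term satisfies
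$$\tfrac\mu2\big(\|e'+\tau e\|^2-\|e'\|^2\big)\le\tau\big[\tfrac32\mu\|e\|^2+\mu\|e\|\|e'-e\|\big].$$
Subtracting, and using (9) and $\mu\le L$, we obtain
$$g(y)-g(y')\ge\tau\gamma\big(1-\eta-4\sqrt{2\eta}\,L/\mu\big)\ge\tau\gamma/2 .$$
Finally, $\|e\|\le\sqrt{2\gamma/\mu}$ and $\Lambda(g(y))\le\sqrt2\,\Lambda(\gamma)$. This gives (5) in the direction $e/\|e\|$. ∎

**Theorem 3.2.** *Assume (H), let $\Omega\equiv K$, and let $Dp$ be locally Lipschitz. There is a $C^{1,1}$ gap function $G$ such that, on $\mathbb R^n$,*
$$d\le C\big(G^{1/4}+G^{1/2}\big),\qquad\|\nabla G\|\ge c\min\{G^{3/4},G^{1/2}\}.\tag{10}$$
*For every $\beta\in(0,1]$ there is a $C^{1,\beta}$ gap function $G_\beta$ without spurious stationary points such that, on $\mathbb R^n$,*
$$d\le C\,G_\beta^{1/(2+2\beta)} .$$

*Proof.* Work with the reduced problem, and apply Lemma 2.3 to the function $h$ of Lemma 3.1. By (6), $G$ is comparable to $g^2$ where $g\le1$, and to $g$ where $g\ge1$. Moreover,
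$$\|\nabla G\|\ge c\,g^{3/2}/\Lambda(g)^2 .$$
Together with $d^2\le2g/\mu$, this proves (10).

Put $G_\beta=G^{(1+\beta)/2}+G^2$. Off $S$, its gradient is a positive multiple of $\nabla G$. Its error bound follows from (10).

It remains to check smoothness. Since $G\ge0$ has a Lipschitz gradient, $\|\nabla G\|\le C\sqrt G$, and $u=\sqrt G$ is Lipschitz. The gradient of $u^{1+\beta}$ is $\frac{1+\beta}2u^{\beta-1}\nabla G$ off $S$ and zero on $S$. Its norm is at most $Cu^\beta$.

Take $x,y$ with $u(y)\le u(x)$. If $\|x-y\|\ge cu(x)$, the two gradients differ by at most $Cu(x)^\beta$. Otherwise, for a small fixed $c$, they differ by at most $Cu(x)^{\beta-1}\|x-y\|$. Both quantities are at most $C\|x-y\|^\beta$. ∎

## 4. The polyhedral gap function

Suppose now that each $\varphi_i$ is a maximum of finitely many affine *pieces*. Number all pieces $l_1,\dots,l_r$, and let $i(k)$ be the criterion to which $l_k$ belongs. Put
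$$a_k=\nabla l_k,\qquad s_k=\varphi_{i(k)}-l_k,\qquad c_k(x)=B_{i(k)}(x)+a_k .$$
Choose $M$ so that $\|a_k\|\le M$ for all $k$. Each slack $s_k$ is nonnegative, convex and $2M$-Lipschitz. A piece is *active* at $x$ if $s_k(x)=0$. The convex hull of the active $c_k(x)$ is $\bigcup_\lambda(B_\lambda(x)+\partial\varphi_\lambda(x))$.

For a nonempty set $I$ of pieces, let $v_I(x)$ be the point of least norm in $\operatorname{conv}\{c_k(x):k\in I\}$. Then $\|v_I\|$ is $L$-Lipschitz, and $\langle c_k,v_I\rangle\ge\|v_I\|^2$ for $k\in I$. The latter inequality gives
$$\|v_I-v_J\|^2\le\|v_I\|^2-\|v_J\|^2\qquad(I\subset J),\tag{11}$$
$$\|v_I(x)-v_I(y)\|^2\le L\|x-y\|\big(\|v_I(x)\|+\|v_I(y)\|\big).\tag{12}$$

We also need Hoffman's bound [8], applied to the finitely many polyhedra $\{s_k=0\ \forall k\in J\}$. If such a polyhedron is empty, then $\max_{k\in J}s_k$ has a positive infimum. Hence there are $t_0,H>0$ such that, for every $x$ and $0<t\le t_0$, some $\hat x$ satisfies
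$$\|\hat x-x\|\le Ht,\qquad s_k(\hat x)=0\ \text{ whenever }s_k(x)\le3t.\tag{13}$$

A sharp cutoff for nearly active pieces would produce conflicting descent directions, so we average over cutoffs. Write $[z]_\alpha^\omega$ for the point of $[\alpha,\omega]$ nearest to $z$, and let $b\in(0,1]$. Given $(x,t)$ with $t>0$, form a random set $I$ by including each $k$ independently with probability
$$\pi_k(x,t)=[\,2-s_k(x)/t\,]_0^1 .$$
Active pieces are always included. Put $f_\emptyset=2$ and
$$f_I(x,t)=[\,b\|v_I(x)\|/t\,]_{1/2}^2,\qquad F(x,t)=\mathbb E f_I(x,t),$$
$$h(x)=\inf\{t>0:F(x,t)\le1\}.$$
Note that $f_I$ does not increase when $I$ is enlarged.

**Lemma 4.1.** *The function $h$ is Lipschitz with constant $C_1=2M+2L$, and $cd\le h\le C_1d$. For $x\notin S$ we have $F(x,h(x))=1$.*

*Proof.* If $t'\ge t+C_1\|x-y\|$, then $\pi_k(y,t')\ge\pi_k(x,t)$ and $f_I(y,t')\le f_I(x,t)$. Hence $F(y,t')\le F(x,t)$. On $S$ we have $F=1/2$ and $h=0$. This proves the Lipschitz estimate and the upper bound.

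If $F(x,t)\le1$, some $I\subset\{k:s_k(x)<2t\}$ has $b\|v_I(x)\|\le t$. For $t\le t_0$, (13) and (4) give
$$d(x)\le Ht+(t/b+LHt)/\mu .$$
For $t>t_0$, replace each piece in $I$ by an active piece of the same criterion. Then (4) gives $d(x)\le(t/b+2M)/\mu\le Ct$. This proves the lower bound. The last assertion follows from the continuity of $F$. ∎

**Lemma 4.2.** *For sufficiently small $b$, the function $h/C_1$ satisfies (5) with some $\varepsilon>0$ and with $s(x)$ a positive constant.*

*Proof.* Put
$$A=8LH+2M/t_0+1,\qquad\eta=\frac{\mu}{8LH}.$$
We shall choose small constants $\delta$, $b$, $\varepsilon$ in this order. Until $b$ is fixed, constants $C$ do not depend on $b$ or $\varepsilon$.

Fix $x\notin S$ and put $t=h(x)$. Quantities without arguments are evaluated at $(x,t)$. Let $u=\hat x-x$ if $t\le t_0$, and let $u=0$ otherwise. Call $(y,t')$ *nearby* if $\|y-x\|<\varepsilon t$ and $|t'-t|<C_1\varepsilon t$. We look for $e$ with $\|e\|\le Ct$ such that, differentiating in $y$,
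$$D^+F((y,t');e)\le-cb\qquad\text{at all nearby points.}\tag{14}$$

Let $\mathbb P_k$ be the law of $I\setminus\{k\}$, and define the influence of the piece $k$ by
$$\Delta_k=\sum_{I\not\ni k}\mathbb P_k(I)\,(f_I-f_{I\cup\{k\}})\ge0 .$$
At nearby points, the quantities $\pi_k$, $f_I$ and $\Delta_k$ change by $O(\varepsilon)$. The product rule gives, at $(y,t')$,
$$D^+F\le\mathbb E\,D^+f_I+\sum_{k\text{ counted}}\Delta_k(y,t')\,\frac{s_k'(y;e)}{t'}.\tag{15}$$
Here every $k$ with $t'<s_k(y)<2t'$ is counted, and every counted $k$ has $t'\le s_k(y)\le2t'$. In particular, a counted piece has $0<s_k(x)\le3t$. If $t\le t_0$, convexity and (13) give
$$s_k'(y;u)\le s_k(y+u)-s_k(y)\le-t'/2\qquad\text{for counted }k.\tag{16}$$

If $t>t_0$, the values $\|v_I\|$ for sets containing all active pieces differ by at most $2M$. Therefore
$$\Delta_k<Ab\qquad\text{if }t>t_0\text{ and }s_k(x)>0.\tag{17}$$
Put $\omega_k=\min\{\pi_k,1-\pi_k\}$. There are two cases.

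*Case 1: some $j$ has $\omega_j\ge b^2$ and $\Delta_j\ge Ab$.*

By (17), $t\le t_0$. Take $e=u$. For small $\varepsilon$, the piece $j$ is counted at every nearby point, and its influence there is at least $3Ab/4$. Since $D^+f_I\le2bLH$, formulas (15) and (16) give
$$D^+F\le2bLH-3Ab/8\le-bLH .$$

*Case 2: every $j$ has $\omega_j<b^2$ or $\Delta_j<Ab$.*

Let $I^*=\{k:\pi_k\ge1/2\}$. Call $I$ *regular* if both $f_I$ and $f_{I\cup I^*}$ differ from $f_{I^*}$ by less than $\delta$. We claim that
$$\mathbb P(I)\le Cb^{1+1/r}\qquad\text{for irregular }I.\tag{18}$$

Let $I'$ be one of $I$ and $I\cup I^*$ with $|f_{I'}-f_{I^*}|\ge\delta$. Pass from $I^*$ to $I'$ by switching one index at a time, in decreasing order of $\omega_k$. Some switch $j$ changes $f$ by at least $\delta/r$. Let $W$ be the product of the $\omega_k$ over the earlier switches. Then
$$\Delta_j\ge2^{-r}W\delta/r,\qquad W\ge\omega_j^{\,r},\qquad\mathbb P(I)\le W\omega_j .$$
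If $\omega_j<b^2$, then (18) is immediate. Otherwise $\Delta_j<Ab$, so $W\le Cb$ and $\omega_j\le(Cb)^{1/r}$. This proves (18).

Since $F=1$, (18) gives $|f_{I^*}-1|\le2\delta$ for small $b$. Put $w_I=bv_I/t$ and $w=w_{I^*}$. For $\delta<1/10$, the truncation in $f$ is inactive at $I^*$, and also at $I$ and $I\cup I^*$ when $I$ is regular. Applying (11) twice yields
$$\big|\|w\|-1\big|\le2\delta,\qquad\|w_I-w\|\le5\sqrt\delta\quad\text{for regular }I.\tag{19}$$
Take $e=-tw+\eta u$. We estimate the two parts of (15).

*The expectation.* Let $I$ be regular and put $n=v_I(y)/\|v_I(y)\|$. By (12) and (19), if $\delta$ and $\varepsilon$ are small, then
$$\|n+e/t\|\le\frac{\mu}{4L},\qquad\|e\|\ge\frac{3t}4 .$$
Let $\lambda$ be the criterion weights in a representation of $v_I(y)$. Keeping this representation fixed, we get
$$\begin{aligned}D^+\|v_I\|(y;e)&\le\limsup_{\tau\downarrow0}\frac{\langle n,B_\lambda(y+\tau e)-B_\lambda(y)\rangle}{\tau}\\&\le-\frac{\mu\|e\|^2}{t}+\frac{\mu\|e\|}4\le-\frac{3\mu t}8 .\end{aligned}$$
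Thus $D^+f_I\le-b\mu/3$. For irregular sets, $D^+f_I\le Cb$, and their total probability is at most $Cb+O(\varepsilon)$. Consequently,
$$\mathbb E\,D^+f_I\le-b\mu/4.\tag{20}$$

*The sum.* For a counted $k$, write
$$s_k'(y;-tw)=t\,m_k,\qquad m_k=\max_{k'}\langle a_k-a_{k'},w\rangle,$$
where $k'$ ranges over the pieces of criterion $i(k)$ that are active at $y$. Each such $k'$ differs from $k$ and has $\pi_{k'}=1$. We claim that
$$\Delta_k\le Cb^{1+1/r}\qquad\text{or}\qquad m_k\le10M\sqrt\delta.\tag{21}$$

Consider a nonzero term of $\Delta_k$, indexed by $I$. Let $I^\circ$ be whichever of $I$ and $I\cup\{k\}$ agrees with $I^*$ at $k$. Then $\mathbb P_k(I)\le2\mathbb P(I^\circ)$. If all these sets $I^\circ$ are irregular, (18) gives the first alternative.

Suppose that one is regular. We have $k'\in I$ and $\|v_{I\cup\{k\}}\|<\|v_I\|$. The strict inequality implies both
$$\langle c_k,v_I\rangle<\|v_I\|^2\qquad\text{and}\qquad\langle c_k,v_{I\cup\{k\}}\rangle=\|v_{I\cup\{k\}}\|^2 .$$
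For either value of $I^\circ$ it follows that
$$\langle a_k-a_{k'},v_{I^\circ}\rangle=\langle c_k-c_{k'},v_{I^\circ}\rangle\le0 .$$
Now (19) gives the second alternative.

The function $s_k'(y;\cdot)$ is sublinear, so the $k$th term of (15) is bounded as follows.

- Under the first alternative, it is at most $Cb^{1+1/r}+O(\varepsilon)$.
- Under the second alternative with $t\le t_0$, it is nonpositive by (16), provided that $10M\sqrt\delta\le\eta/4$.
- Under the second alternative with $t>t_0$, it is at most $20AM\sqrt\delta\,b+O(\varepsilon)$, by (17).

Choosing $\delta$, then $b$, then $\varepsilon$ small, we make the whole sum at most $b\mu/8$. With (20), this proves (14).

At nearby points, $F$ is Lipschitz in $t'$ with constant $C/t$. If $\|y-x\|<\varepsilon t$, then $(y,h(y))$ is nearby and $F(y,h(y))=1$. By (14), for some constant $c'>0$ and all small $\tau$,
$$F\big(y+\tau e,\;h(y)-c'\tau t\big)\le1 .$$
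Hence $D^+h(y;e)\le-c't$. Since $\|e\|\le Ct$, the lemma follows. ∎

**Theorem 4.3.** *Assume (H), and let $Dp$ be locally Lipschitz. Let $\Omega\equiv K$ be polyhedral and let the $\zeta_i$ be piecewise linear. There is a $C^{1,1}$ gap function $G$ such that, on $\mathbb R^n$,*
$$c\,d^2\le G\le C\,d^2,\qquad\|\nabla G\|^2\ge cG .$$
*If $p$ is affine, $\nabla G$ is globally Lipschitz.*

*Proof.* Apply Lemma 2.3 to $h/C_1$, use Lemmas 4.1 and 4.2, and compose with $p$. ∎

The $A_i$ need not be affine or differentiable here. By the PL inequality, gradient descent on $G$ with a sufficiently small step converges linearly from any starting point.

For moving constraints, let $\zeta_1=\dots=\zeta_m=\zeta$, fix $\rho>0$, and put
$$\Pi_x(z)=\operatorname*{argmin}_{y\in\Omega(x)}\{\tfrac12\|y-z\|^2+\rho\zeta(y)\}.$$
The following hypothesis is that of [1, Theorem 3.2], with constants common to all criteria and with the projection condition imposed for every $z$.

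**Corollary 4.4.** *Assume (H), and suppose that*
$$\|\Pi_x(z)-\Pi_{x'}(z)\|\le\kappa\|x-x'\|\quad\forall x,x',z,\qquad\mu_0>\kappa\sigma+\kappa\ell/\rho .$$
*Then there are a Lipschitz mapping $X:\mathbb R^n\to\mathbb R^n$ and a function $G\ge0$ with Lipschitz gradient such that $X(\{G=0\})=S$ and, for all $w$,*
$$d(X(w))\le C\sqrt{G(w)},\qquad\|\nabla G(w)\|^2\ge cG(w).$$

*Proof.* Let
$$\mathcal G=\{(x,u):u\in\partial\zeta(p(x))+N_{\Omega(x)}(p(x))\}=\{(x,u):p(x)=\Pi_x(p(x)+\rho u)\}.$$
This set is closed. For each $z$, the mapping $x\mapsto p^{-1}(\Pi_x(z))$ is a contraction with constant $\kappa\sigma/\mu_0<1$. Hence $(x,u)\mapsto p(x)+\rho u$ is a homeomorphism of $\mathcal G$ onto $\mathbb R^n$.

Take $(x,u),(x',u')\in\mathcal G$, and write $\Delta$ for the corresponding differences. The vector $v=\Pi_x(p(x')+\rho u')-p(x')$ has norm at most $\kappa\|\Delta x\|$. Monotonicity of $\partial\zeta+N_{\Omega(x)}$ gives $\langle\Delta u+v/\rho,\Delta p-v\rangle\ge0$. Therefore
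$$\langle\Delta u,\Delta p\rangle\ge-\kappa\|\Delta x\|\|\Delta u\|-(\kappa\ell/\rho)\|\Delta x\|^2 .$$

Put $\mu_1=\mu_0-\kappa\ell/\rho$, $\tau=\mu_1/\sigma^2$ and $w=p(x)+\tau u$. Since $\kappa+\tau\sigma<2\sqrt{\mu_1\tau}$,
$$\begin{aligned}\langle\Delta A_i+\Delta u,\Delta w\rangle&\ge\mu_1\|\Delta x\|^2-(\kappa+\tau\sigma)\|\Delta x\|\|\Delta u\|+\tau\|\Delta u\|^2\\&\ge c\big(\|\Delta x\|^2+\|\Delta u\|^2\big).\end{aligned}$$
Thus $(x,u)\mapsto w$ is bi-Lipschitz on $\mathcal G$. Its image is closed, and it is open by invariance of domain, so it equals $\mathbb R^n$.

Denote the inverse by $(X,U)$. The mappings $B_i=A_i\circ X+U$ are Lipschitz and strongly monotone. By (2), $S$ is the image under $X$ of $\{w:0\in\operatorname{conv}_iB_i(w)\}$. Apply Theorem 4.3 to this unconstrained problem. ∎

## 5. The limits of smooth gap functions

We first show how a nearly closed loop in $S$ restricts every gap function.

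**Lemma 5.1.** *Let $S$ be compact and contractible, and let $0<\delta<R$. Let $f:\mathbb R^n\to\mathbb C$ be continuous and have no zero in $\{d\le R\}$. Suppose that $f$ has winding number one along some loop in $\{d\le\delta\}$. If a locally Lipschitz gap function $G$ has no spurious stationary point in $\{d\le R\}$, then*
$$\min_{d=R}G\le\max_{d\le\delta}G.\tag{22}$$

*Proof.* On $S$, the function $f$ has a continuous logarithm. Extend it to a continuous function $\phi$ on $\mathbb R^n$. For some $R_0\in(0,R)$ we have $|\exp\phi-f|<|f|$ on $\{d\le R_0\}$. So $f$ has winding number zero along every loop in that set.

Choose $t_*>0$ such that $G>t_*$ on $\{R_0\le d\le R\}$. The compact set $E=\{d\le R,\ G\ge t_*\}$ contains no stationary point. By separation, the upper semicontinuity of $\partial G$, and a partition of unity, there is a smooth compactly supported vector field $V$ with the following property (compare [3]). For $\xi\in\partial G(x)$, we have $\langle\xi,V(x)\rangle\le0$ for all $x$, and $\langle\xi,V(x)\rangle\le-1$ for $x\in E$.

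Suppose that (22) fails, and move the given loop by the flow of $V$. Since $G$ does not increase, the loop never meets $\{d=R\}$, and its winding number stays equal to one. After a finite time it lies in $\{d<R,\ G\le t_*\}\subset\{d\le R_0\}$. This is a contradiction. ∎

The examples have the simplest possible operators:
$$p(x)=x,\qquad\zeta_i=0,\qquad\Omega\equiv K,\qquad A_i(x)=x-a_i.\tag{23}$$
By (2), $S$ is then the metric projection onto $K$ of $\operatorname{conv}\{a_1,\dots,a_m\}$.

**Lemma 5.2.** *Let $T\subset\mathbb R^j$ be a simplex, let $\psi$ be convex and $C^1$ on $T$, and put $\xi=\nabla\psi$. Let $z:T\to\mathbb C$ be continuous. Suppose that, for all $\lambda,\nu\in T$,*
$$D(\lambda,\nu):=\psi(\lambda)-\psi(\nu)-\langle\xi(\nu),\lambda-\nu\rangle\ge c\big(\|\xi(\lambda)-\xi(\nu)\|^2+|z(\lambda)-z(\nu)|^2\big).\tag{24}$$
*Then there is a problem (23) in $\mathbb R^{j+3}$, with $j+1$ criteria and compact $K$, whose solution set is $X(T)$. Here $X=(\varepsilon\xi,\varepsilon z,\eta)$ for some $\varepsilon>0$ and some real function $\eta$, and*
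$$\|X(\lambda)-X(\nu)\|\le C\big(\|\xi(\lambda)-\xi(\nu)\|+|z(\lambda)-z(\nu)|\big).$$

*Proof.* Put $\chi(\nu)=\langle\nu,\xi(\nu)\rangle-\psi(\nu)$. Then
$$\chi(\lambda)-\chi(\nu)=\langle\lambda,\xi(\lambda)-\xi(\nu)\rangle-D(\lambda,\nu).\tag{25}$$
Since $D\ge0$, exchanging $\lambda$ and $\nu$ shows that $|\chi(\lambda)-\chi(\nu)|\le C\|\xi(\lambda)-\xi(\nu)\|$. For small $\varepsilon$, define
$$\eta=\big(1+2\varepsilon\chi-\varepsilon^2\|\xi\|^2-\varepsilon^2|z|^2\big)^{1/2}.$$
The stated estimate for $X$ then holds with a constant $O(\varepsilon)$. By (24), $\|X(\lambda)-X(\nu)\|^2\le C\varepsilon^2D(\lambda,\nu)$.

Let $a(\lambda)=(\lambda,0,0)$. From $\|X\|^2=1+2\varepsilon\chi$ and (25), for small $\varepsilon$,
$$\|a(\lambda)-X(\nu)\|^2-\|a(\lambda)-X(\lambda)\|^2=2\varepsilon D(\lambda,\nu)\ge\|X(\lambda)-X(\nu)\|^2 .$$
Equivalently, $\langle a(\lambda)-X(\lambda),X(\nu)-X(\lambda)\rangle\le0$. Thus $X(\lambda)$ is the projection of $a(\lambda)$ onto $K=\operatorname{conv}X(T)$. Take the $a_i$ to be the images under $a$ of the vertices of $T$. ∎

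**Theorem 5.3.**

(a) *There is a problem (23) with three criteria and compact $K\subset\mathbb R^5$ such that every $C^1$ gap function satisfying $d\le C\sqrt G$ near $S$ has spurious stationary points arbitrarily close to $S$.*

(b) *There is a problem (23) with two criteria and compact $K\subset\mathbb R^4$ with the following property. For all $\beta\in(0,1]$ and $\theta>1/(2+2\beta)$, every $C^{1,\beta}$ gap function satisfying $d\le CG^\theta$ near $S$ has spurious stationary points arbitrarily close to $S$. So does every locally Lipschitz gap function satisfying $cd^q\le G\le Cd^q$ near $S$ for some $q>0$.*

*Proof.* (a) On the triangle $T=\{(s,u):u\ge0,\ |s|+u\le2\}$, put
$$\psi(s,u)=u^4(s^2+18),\qquad z(s,u)=u^2\exp(i\pi s\cos\log u),\qquad z(s,0)=0 .$$
The Hessian of $\psi$, evaluated on $(h,k)$, is
$$2u^4h^2+16u^3shk+12u^2(s^2+18)k^2\ge u^4h^2+(216-52s^2)u^2k^2\ge u^4h^2+u^2k^2 .$$
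For two points of $T$, let $U$ be the larger $u$-coordinate. On the middle half of the segment joining them, $u\ge U/4$. Taylor's formula therefore gives
$$D\ge c\big(U^4|\Delta s|^2+U^2|\Delta u|^2\big).$$
The $s$-derivatives of $\xi$ and $z$ are $O(u^2)$, and their $u$-derivatives are $O(u)$. Hence (24) holds, and Lemma 5.2 applies.

The mapping $X$ collapses the side $u=0$ to a point and identifies no other points, because $D>0$ for all other distinct pairs. So $S$ is a topological disc.

Let $u_k=\exp(-2\pi k)$. As $s$ runs from $-1$ to $1$, the point $z(s,u_k)=u_k^2\exp(i\pi s)$ runs once around a circle. The two endpoints have the same $z$, and their values of $\xi$ differ by $(4u_k^4,0)$. Closing the arc $X([-1,1]\times\{u_k\})$ with a segment gives a loop within distance $\delta_k=Cu_k^4$ of $S$.

Consider the closed set
$$Z=\{0\}\cup\{u^2\exp(i\pi s\cos\log u):u>0,\ |s|\le2\}\supset z(T).$$
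It is invariant under multiplication by $\exp(\pm4\pi)$. It does not contain $-\exp(-\pi)$, since $\cos\log u=0$ when $u^2=\exp(-\pi)$. Thus $q_k=-\exp(-\pi)u_k^2$ has distance at least $cu_k^2$ from $z(T)$.

Let $f(x)$ be the complex coordinate of $x$ minus $\varepsilon q_k$. It has winding number one along the loop. It has no zero in $\{d\le R_k\}$, where $R_k=c'u_k^2$ with $c'$ small. Note that $\delta_k\le CR_k^2$, so $\delta_k<R_k$ for large $k$.

If $G$ is a $C^1$ gap function, then $\nabla G=0$ on the compact set $S$. Hence
$$\max_{d\le\delta_k}G=o(\delta_k)=o(R_k^2).$$
The error bound gives $\min_{d=R_k}G\ge cR_k^2$. So (22) fails for all large $k$, and $\{d\le R_k\}$ contains a spurious stationary point.

(b) Let $T=[0,1]$. For $k\ge1$, put
$$I_k=[2^{-k},2^{1-k}],\qquad r_k=4^{-k^2},\qquad v_k=2\pi r_k2^k .$$
On $I_k$, let $z$ run once counterclockwise around the circle $|z-r_k|=r_k$, from $0$ to $0$, at speed $v_k$. Put $z(0)=0$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=v_k^2$ on $I_k$.

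Let $\ell_k$ be the length of the part of $I_k$ between $\lambda$ and $\nu$. Then
$$D(\lambda,\nu)=\int_\nu^\lambda(\lambda-t)\psi''(t)\,dt\ge\tfrac12\sum_kv_k^2\ell_k^2 .$$
Complete circles contribute nothing to $z(\lambda)-z(\nu)$. Its modulus is therefore at most the sum of two of the numbers $v_k\ell_k$. Moreover,
$$|\xi(\lambda)-\xi(\nu)|^2\le\Big(\sum_kv_k^2\Big)\sum_kv_k^2\ell_k^2 .$$
So (24) holds. Since $\xi$ is strictly increasing, $S$ is an arc.

The endpoints of $X(I_k)$ are at distance at most $\delta_k=C2^kr_k^2$. The centre $r_k$ has distance at least $r_k/2$ from all the circles. As in (a), Lemma 5.1 applies for large $k$, now with $R_k=cr_k$ and $\delta_k=R_k^{2-o(1)}$.

A $C^{1,\beta}$ gap function satisfies $G\le Cd^{1+\beta}$ near $S$. Thus (22) would imply $R_k^{1/\theta}\le C\delta_k^{1+\beta}$, which fails for large $k$ when $1/\theta<2+2\beta$. For the last assertion, (22) would imply $R_k\le C\delta_k$, which also fails. ∎

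The PL conclusion of Theorem 4.3 fails already for the second-order cone.

**Proposition 5.4.** *In (23), take $K=\{x\in\mathbb R^3:x_3\ge(x_1^2+x_2^2)^{1/2}\}$ and $a_{1,2}=(1,\pm1,-1)$. No $C^{1,1}$ gap function satisfies the PL inequality near $S$.*

*Proof.* With $\varrho=\sqrt{1+s^2}$, the solution set is the arc
$$x(s)=\frac{\varrho-1}2\Big(\frac1\varrho,\frac s\varrho,1\Big),\qquad|s|\le1 .$$
We have $\|x(s)\|\ge s^2/4$ and $\|x(s)-x(-s)\|\le|s|^3/2$.

Suppose that such a $G$ exists. Along its gradient flow near $S$, the value of $G$ decays exponentially and $\frac{d}{dt}\sqrt G\le-c\|\nabla G\|$. The flow therefore converges uniformly to a continuous mapping $\mathcal R$ into $S$, with
$$\|\mathcal R(x)-x\|\le C\sqrt{G(x)}\le Cd(x).$$
For small $s$, the image under $\mathcal R$ of the segment $[x(-s),x(s)]$ is a connected subset of the arc that contains $x(\pm s)$. It must contain $x(0)=0$. But it lies within $C|s|^3$ of $x(s)$, a contradiction. ∎

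Finally, $C^{1,1}$ cannot be raised to $C^2$ in Theorem 4.3, except under the common-solution hypothesis of [1].

**Proposition 5.5.** *Assume (H) and let $\Omega\equiv K$. A $C^2$ gap function with $d\le C\sqrt G$ near $S$ exists if and only if the $m$ scalar problems have a common solution.*

*Proof.* A common solution $\bar x$ solves (2) for every $\lambda$. Hence $S=\{\bar x\}$, and $\|x-\bar x\|^2$ is such a function.

Conversely, Rebjock and Boumal [14, Propositions 2.4 and 2.8, Theorem 2.16] prove that if a $C^2$ function grows quadratically away from its set of minimizers, then that set is locally a $C^1$ submanifold without boundary. The continuous surjection $\lambda\mapsto p^{-1}(y_\lambda)$ from $\Sigma$ onto $S$ has convex fibres, by (3). By the Vietoris–Begle theorem [16], $S$ has the mod 2 cohomology of a point. A compact manifold without boundary with this cohomology is a point, and that point solves every scalar problem. ∎

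## 6. Conclusions

For Lipschitz strongly monotone vector inverse problems with a fixed convex constraint set and smooth $p$, smoothness, absence of spurious stationary points and a global error bound can always be achieved together. In the class $C^{1,\beta}$, the best general exponent is $1/(2+2\beta)$. The square-root bound of the scalar theory is recovered for polyhedral data, and it is unattainable in general even in the class $C^1$.

Two questions are not settled here. For general moving constraints, we obtain a smooth reformulation only in the normal-map variable, and the best exponent in the original variable remains unknown. We also do not know whether the gap functions of Theorems 3.2 and 4.3 can be chosen so that they are inexpensive to evaluate.
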